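# A Short Proof of Uniform Rates for Functional Conditional *U*-Statistics Using Delta-Sequences, with a Correction in the Unbounded Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conditional *U*-statistics estimate the conditional mean of a function $\varphi$ of $k$ responses. For functional covariates and delta-sequence weights of height $s_m$, Bouzebda, Nezzal and Zari stated the uniform almost complete rate $\sqrt{s_m\log m/m}$ for the stochastic error. We give a short self-contained argument, based on the inequalities of Jensen and Markov, that treats bounded and unbounded $\varphi$ together. We assume Hölder weights, a polynomial covering condition, $m\le n$, and expected weights bounded away from zero and infinity. For bounded $\varphi$ we recover the stated rate. If $\varphi$ only has a bounded conditional moment of order $q>2$ on the support of the weights, the stated rate is false in general, and we prove the rate $\sqrt{s_m\log n/n}+s_mn^{2/q-1}$. This gives the stated rate when $ms_m=O(n^{2-4/q}\log m)$. Under a monotonicity assumption on the tuning sequences, this restriction is necessary for the rate to hold for all delta-sequences and all such $\varphi$.

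**Keywords:** conditional *U*-statistics; delta-sequences; functional data; almost complete convergence; truncation

**MSC:** 62G08; 62G20; 60F15

## 1. Introduction

Nonparametric regression often proceeds by local averaging, as in the estimator of Nadaraya [1] and Watson [2]. When the quantity of interest involves several responses at once, such as a variance or a rank correlation, the average is replaced by a *U*-statistic [3]. This leads to the conditional *U*-statistics of Stute [4], whose uniform consistency was studied by Sen [5].

Dony and Mason [6] obtained almost sure rates that are also uniform in the bandwidth, using the Hoeffding decomposition and inequalities for empirical processes and canonical *U*-processes. Derumigny and Fermanian [7] proved finite-sample bounds for the conditional Kendall's tau. Derumigny [8] gave pointwise bounds for bounded or sub-exponential $\varphi$, relying on the Bernstein inequality for *U*-statistics, which goes back to Hoeffding [9]. For kernels with finitely many moments, Chen [10] (Appendix E) derived a Fuk–Nagaev inequality for maxima of *U*-statistics from known results on independent sums.

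For infinite-dimensional covariates, rates are usually stated in the almost complete sense [11]. Delta-sequences [12] cover several smoothing methods at once, and were applied to functional data in [13,14]. Bouzebda, Nezzal and Zari [15] extended this approach to conditional *U*-statistics. Their main result (Theorems 1–3, leading to Corollary 2) asserts that the stochastic error is uniformly of almost complete order

$$v_n=\sqrt{\frac{s_m\log m}{m}},\tag{1}$$

where $m=m_n$ indexes the weights and $s_m$ bounds their height. The assertion is made for bounded $\varphi$, and for $\varphi$ with a conditional moment of order $q>2$. The argument expands the statistic in Hoeffding projections, applies Bernstein's inequality to the linear term and an inequality of Arcones [16] to the others, repeats these steps for a truncated kernel, and bounds the variance of the remainder.

Our purpose is to replace this by one short argument. Under the conditions of Section 2, it gives the rate

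$$w_n=\sqrt{\frac{s_m\log n}{n}}+s_mn^{2/q-1},\qquad 2<q\le\infty,\tag{2}$$

where $q=\infty$ stands for bounded $\varphi$. We have $w_n=O(v_n)$ whenever

$$m\,s_m=O\big(n^{2-4/q}\log m\big),\tag{3}$$

and this is automatic for bounded $\varphi$.

The statements of [15] cannot be proved exactly as printed, and we depart from them in two ways. First, we make explicit some requirements that are missing from them: $m\le n$, upper and lower bounds on the expected weight, and a moment bound that holds wherever the weights are positive. Proposition 2 shows that none of these can be dropped. Second, even with these requirements, the rate (1) is false in general for unbounded $\varphi$. Proposition 1 shows that, under a monotonicity assumption, (3) is the exact condition for (1) to hold over the whole class of delta-sequences.

The proof is short because every estimate is one-sided. We bound the kernels from above by finitely many others, so there is no random oscillation term to control. We truncate only from above, so there is no recentering and no truncation bias. The part cut off is dominated by one nonnegative kernel, whose mean is all we need. No projection, symmetrization or quoted concentration inequality appears.

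The ingredients are classical. Averaging over permutations is due to Hoeffding [9], and upper brackets are standard [17]. For bounded $\varphi$, our computation is essentially his exponential bound combined with a net. The gain over that route is that the same computation covers unbounded $\varphi$, without a second argument or a result such as that of [10]. Bounding the exponential of a truncated variable by a quadratic is an idea of Catoni [18], applied to robust *U*-statistics by Minsker and Wei [19]. The additional term in our inequality (8) follows the method of Fuk and Nagaev [20]. The summation of the remainder and the lower bound by one large observation come from the theory of complete convergence [21–23].

Section 2 introduces the estimator and the conditions, and Section 3 states the results. Section 4 contains some closing comments. The proofs are in Section 5, apart from Hoeffding's averaging lemma, which is proved in Appendix A.

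## 2. Preliminaries and Estimation Procedure

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where $X$ takes values in a separable Banach space $\mathcal X$ and $Y$ in a measurable space $\mathcal Y$. Fix $k\ge1$ and write $\mathbf X=(X_1,\dots,X_k)$ and $\mathbf Y=(Y_1,\dots,Y_k)$. For a measurable $\varphi:\mathcal Y^k\to\mathbb R$ with $\mathbb E|\varphi(\mathbf Y)|<\infty$, we wish to estimate

$$r(\mathbf x)=\mathbb E(\varphi(\mathbf Y)\mid \mathbf X=\mathbf x).$$

On $\mathcal X^k$, put $d(\mathbf x,\mathbf t)=k^{-1}\sum_j\|x_j-t_j\|$, and let $\mathbb B(\mathbf x,\gamma)$ be the product of the open balls $B(x_j,\gamma)$. As in [15], we work on $S^k$, where $S\subset\mathcal X$ satisfies, for some $C_0,\kappa>0$,

$$S\text{ can be covered by at most }C_0\epsilon^{-\kappa}\text{ balls of radius }\epsilon,\qquad 0<\epsilon\le1.\tag{4}$$

**Definition 1** ([15])**.** *Nonnegative measurable functions $\delta_m$ on $\mathcal X^k\times\mathcal X^k$ form a delta-sequence with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$ if the following hold, with positive constants $C_1,C_2,\beta_1,\beta_2$.*

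**(C.1)** *For $0<\gamma\le\infty$, $\int_{\mathbb B(\mathbf x,\gamma)}\delta_m(\mathbf x,\mathbf t)\,\mu^{\otimes k}(d\mathbf t)\to1$ uniformly in $\mathbf x\in S^k$.*

**(C.2)** *$\delta_m\le C_1s_m$ on $S^k\times\mathcal X^k$, where $s_m\to\infty$ and $s_m\log m/m\to0$.*

**(C.3)** *$|\delta_m(\mathbf x,\mathbf t)-\delta_m(\mathbf x',\mathbf t)|\le C_2s_m^{\beta_2}d(\mathbf x,\mathbf x')^{\beta_1}$ for all $\mathbf x,\mathbf x',\mathbf t$.*

**(C.4)** *For $\gamma>0$, $\sup\{\delta_m(\mathbf x,\mathbf t)d(\mathbf x,\mathbf t):\mathbf x\in S^k,\ \mathbf t\notin\mathbb B(\mathbf x,\gamma)\}\to0$.*

The default choice in [15] is a product of $k$ identical weights on $\mathcal X\times\mathcal X$. We do not need any product structure.

Let $I(k,n)$ be the set of $k$-tuples of distinct elements of $\{1,\dots,n\}$. A *kernel* is a real measurable function $g$ of $k$ observations, not necessarily symmetric, and

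$$U_ng=\frac{(n-k)!}{n!}\sum_{\mathbf i\in I(k,n)}g(Z_{i_1},\dots,Z_{i_k}).$$

In expressions such as $\mathbb Eg$ or $\mathbb P(g>t)$, the kernel is evaluated at $(Z_1,\dots,Z_k)$. With $m=m_n$ and $G_{\mathbf x}(\mathbf t,\mathbf y)=\varphi(\mathbf y)\delta_m(\mathbf x,\mathbf t)$, the estimator and its centering are defined by

$$u_n(\varphi,\mathbf x)=U_nG_{\mathbf x},\qquad \widehat r_n(\mathbf x)=\frac{u_n(\varphi,\mathbf x)}{u_n(1,\mathbf x)},\qquad \bar r_n(\mathbf x)=\frac{\mathbb Eu_n(\varphi,\mathbf x)}{\mathbb Eu_n(1,\mathbf x)}.$$

The value given to $\widehat r_n$ when its denominator vanishes plays no role.

### 2.1. Conditions

**(A.1)** $m=m_n\to\infty$, and $m\le n$ for large $n$.

**(A.2)** $\limsup_m\sup_{\mathbf x\in S^k}\mathbb E\delta_m(\mathbf x,\mathbf X)<\infty$.

**(A.3)** $\liminf_m\inf_{\mathbf x\in S^k}\mathbb E\delta_m(\mathbf x,\mathbf X)>0$.

**(M$_q$)** For $q=\infty$: $\varphi$ is bounded. For $2<q<\infty$: $\mathbb E(|\varphi(\mathbf Y)|^q\mid\mathbf X)$ is almost surely bounded by a constant on $\{\mathbf X\in V\}$, where $V\subset\mathcal X^k$ is a Borel set outside which $\delta_m(\mathbf x,\cdot)$ vanishes for all $\mathbf x\in S^k$ and all large $m$.

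**(L)** $|r(\mathbf x)-r(\mathbf t)|\le C_3d(\mathbf x,\mathbf t)$ for $\mathbf x\in S^k$ and $\mathbf t\in\mathcal X^k$.

### 2.2. Comments on the Assumptions

Conditions (M$_\infty$) and (L) are (C.7) and (C.9) of [15]. Condition (A.1) is part of (C.6) there, which is omitted from the statement of Theorem 1 of that paper but used in its proof. We need neither the bound $m\ge n^\tau$ in (C.6) nor the inequality in (C.5).

Conditions (A.2) and (A.3) are implicit in [15]: the proof of its Theorem 3 treats $\mathbb Eu_n(1,\mathbf x)$ as being of constant order and divides by it, and the proof of its Theorem 4 takes the density $f$ of $X$ with respect to $\mu$ to be bounded. By (C.1), condition (A.2) holds if $f$ is bounded, and (A.3) holds if $f$ is bounded away from zero within some positive distance of $S$.

For finite $q$, (M$_q$) is condition (C.7′) of [15], imposed on $V$ instead of $S^k$. The reason is that a weight centered in $S^k$ may reach observations outside $S^k$. If $X\in S$ almost surely, (C.7′) itself suffices. If the radii of the supports of the weights tend to zero uniformly, any $\gamma$-neighborhood of $S^k$ can serve as $V$.

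## 3. Some Asymptotic Results

We write $\xi_n=O_{a.co}(a_n)$ if $\sum_n\mathbb P(|\xi_n|>\eta a_n)<\infty$ for some $\eta>0$. We say that $\xi_n\to0$ almost completely if $\sum_n\mathbb P(|\xi_n|>\eta)<\infty$ for every $\eta>0$. Outer probability is understood where needed. The rates $v_n$ and $w_n$ are those of (1) and (2), with $1/\infty=0$.

### 3.1. Uniform Consistency of Functional Conditional U-Statistics

The first theorem takes the place of Theorems 1 and 2 of [15].

**Theorem 1.** *Assume (4), (C.2), (C.3), (A.1), (A.2), and (M$_q$) for some $2<q\le\infty$. Then*

$$\Delta_n:=\sup_{\mathbf x\in S^k}|u_n(\varphi,\mathbf x)-\mathbb Eu_n(\varphi,\mathbf x)|=O_{a.co}(w_n).$$

The next two results correspond to Theorem 3 and to Theorems 4 and 5 of [15], respectively.

**Theorem 2.** *Under the assumptions of Theorem 1 and (A.3),*

$$\sup_{\mathbf x\in S^k}|\widehat r_n(\mathbf x)-\bar r_n(\mathbf x)|=O_{a.co}(w_n).$$

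**Theorem 3.** *Assume (C.2), (A.1), (A.3) and (L), and let $D_m=\sup\{d(\mathbf x,\mathbf t):\mathbf x\in S^k,\ \delta_m(\mathbf x,\mathbf t)>0\}$. For large $n$,*

$$\sup_{\mathbf x\in S^k}|\bar r_n(\mathbf x)-r(\mathbf x)|\le C_3D_m .$$

*If (C.4) also holds, the left side tends to zero, whether or not $D_m$ does.*

**Corollary 1.** *Under the assumptions of Theorem 2, (C.4) and (L), if $s_mn^{2/q-1}\to0$, then $\sup_{S^k}|\widehat r_n-r|\to0$ almost completely. The condition on $s_m$ is automatic for bounded $\varphi$.*

### 3.2. Uniform Strong Consistency with Rates

We now recover the rate stated in [15].

**Corollary 2.** *Suppose that $q=\infty$, or that $q<\infty$ and (3) holds. Then Theorems 1 and 2 hold with $v_n$ in place of $w_n$. Under the assumptions of Theorem 2 and (L),*

$$\sup_{\mathbf x\in S^k}|\widehat r_n(\mathbf x)-r(\mathbf x)|=O(D_m)+O_{a.co}\left(\sqrt{\frac{s_m\log m}{m}}\right).$$

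### 3.3. Necessity of the Corrections

The following propositions are not used in the proofs of the results above. They explain why our statements differ from those of [15].

**Proposition 1.** *(a) Let $k\ge1$ and $2<q<\infty$, and let $s_m$ and $m_n$ be sequences as in (C.2) and (A.1). Let $a_n>0$ be such that $b_n=na_n/s_m$ is eventually nondecreasing and $\liminf b_nn^{-2/q}=0$. Then there is a model satisfying all the conditions of Section 2, with this $q$, in which neither $\Delta_n$ nor $\sup_{S^k}|\widehat r_n-\bar r_n|$ is $O_{a.co}(a_n)$.*

*(b) Theorem 2 of [15] and the unbounded case of its Theorem 3 are false, even if the conditions of Section 2 are added. There are counterexamples for $k=1$ and every $2<q<\infty$. For every $k$, there are counterexamples with $q=5/2$ whose weights are products of identical factors.*

Take $a_n=v_n$ in (a), and suppose that $nv_n/s_m$ is eventually nondecreasing. Together with Corollary 2, this shows that the rate $v_n$ holds in all models of Section 2 if and only if (3) holds.

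**Proposition 2.** *For $k=1$ and bounded $\varphi$, the bound $\Delta_n=O_{a.co}(v_n)$ can fail if either $m\le n$ or (A.2) is dropped. The corresponding bound for $\widehat r_n-\bar r_n$ can fail if (A.3) is dropped. If the moment bound is imposed only on $S$, the bound on $\Delta_n$ can fail even when $|\varphi(Y)|=1$ on $\{X\in S\}$.*

## 4. Concluding Remarks

The two terms of (2) have different origins. The first comes from the second moment of the kernel and the size of the net. The second is the influence of one response of size $n^{2/q}$ carrying a weight of order $s_m/n$. A restriction linking the smoothing parameter to the number of moments also appears in the almost sure results of [6].

For $k\ge2$, the examples in Proposition 1(a) use unequal bandwidths, which Definition 1 allows. For products of $k\ge2$ identical factors, part (b) shows that some restriction is still needed, but we do not claim that (3) is the weakest one for that subclass. We have not considered the application to censored data in [15].

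## 5. Mathematical Development

We write $s=s_m$ and $w=w_n$, and take $n$ large throughout. The letter $C$ denotes constants, which may change from line to line and do not depend on $n$, $\mathbf x$ or $\eta$. Since $\log t/t$ decreases for $t\ge3$, conditions (A.1) and (C.2) give

$$\frac{s\log n}{n}\le\frac{s\log m}{m}\to0,\qquad 1\le s\le n.\tag{5}$$

**Proof of Theorem 1.** Dividing $\delta_m$ by $C_1+1$ affects neither the assumptions nor the conclusion, so we may suppose that $\delta_m+1/n\le s$ on $S^k\times\mathcal X^k$. Let $F(\mathbf t,\mathbf y)=|\varphi(\mathbf y)|\mathbb 1_V(\mathbf t)$, with $V=\mathcal X^k$ if $q=\infty$.

***Reduction to finitely many kernels.*** Cover $S$ as in (4) with $\epsilon=n^{-(\beta_2+2)/\beta_1}$, and choose a point of $S$ in each ball that meets $S$. The $k$-tuples of chosen points form a set $\mathcal T\subset S^k$ with at most $n^C$ elements. By (C.3), each $\mathbf x\in S^k$ has an $\mathbf x'\in\mathcal T$ with

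$$\|\delta_m(\mathbf x,\cdot)-\delta_m(\mathbf x',\cdot)\|_\infty\le C_2n^{\beta_2}(2\epsilon)^{\beta_1}\le 1/n.$$

Let $\mathcal G=\{\pm G_{\mathbf x'}+F/n:\mathbf x'\in\mathcal T\}$. By (M$_q$) and (A.2), conditioning on $\mathbf X$, every $g\in\mathcal G$ satisfies

$$|g|\le sF,\qquad \mathbb Eg^2\le 2s\,\mathbb E\big[F^2\delta_m(\mathbf x',\mathbf X)\big]+2n^{-2}\mathbb EF^2\le Cs.\tag{6}$$

For each kernel $h=\pm G_{\mathbf x}$ there is a $g\in\mathcal G$ with $h\le g\le h+2F/n$. Moreover $g\le(g\wedge nw)+R$, where $R=(sF-nw)_+$. Hence

$$\Delta_n\le\max_{g\in\mathcal G}\big\{U_n(g\wedge nw)-\mathbb Eg\big\}+U_nR+\frac{2\,\mathbb EF}{n}.\tag{7}$$

The last term is at most $w$, because $nw\to\infty$.

***Truncated part.*** Put $L=\frac12\log n$ and $\lambda=L/(nw)$. Since $e^y\le1+y+y^2$ for $y\le1$, we have

$$e^{y\wedge L}\le1+y+y^2+\sqrt n\,\mathbb 1\{y>1\},\qquad y\in\mathbb R.\tag{8}$$

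We apply this to $y=\lambda g$, with $g\in\mathcal G$. By (6) and $nw^2\ge s\log n$, we have $\lambda^2\mathbb Eg^2\le C\log n/n$. Also, $\lambda g>1$ forces $F>nw/(sL)$. For $q=\infty$ this is impossible, since $nw/(sL)\ge2\sqrt{n/(s\log n)}\to\infty$. For $q<\infty$ it has probability at most $L^qn^{-2}\mathbb EF^q\le n^{-3/2}$, since $nw/s\ge n^{2/q}$. In both cases,

$$\mathbb Ee^{\lambda(g\wedge nw)}\le1+\lambda\mathbb Eg+\frac{C\log n}{n}\le\exp\Big(\lambda\mathbb Eg+\frac{C\log n}{n}\Big).$$

Let $N=\lfloor n/k\rfloor\ge n/(2k)$. Lemma A1 and Markov's inequality give

$$\mathbb P\big(U_n(g\wedge nw)-\mathbb Eg>\eta w\big)\le\exp(C\log n-N\lambda\eta w)\le n^{C-\eta/(4k)}.$$

Since $|\mathcal G|\le n^C$, we can fix $\eta$ so large that the maximum in (7) exceeds $\eta w$ with probability at most $n^{-2}$.

***Remainder part.*** If $q=\infty$, then $R=0$, because $nw/s\to\infty$. If $q<\infty$, Markov's inequality and $nw/s\ge n^{2/q}$ give

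$$\mathbb P(U_nR>w)\le\frac{\mathbb ER}{w}=n\,\mathbb E\Big(\frac{sF}{nw}-1\Big)_+\le\mathbb E\big[n^{1-2/q}F\,\mathbb 1\{n<F^{q/2}\}\big].$$

As $\sum_{n<t}n^{1-2/q}\le t^{2-2/q}$, the sum over $n$ of the right side is at most $\mathbb EF^q<\infty$.

By (7), $\sum_n\mathbb P(\Delta_n>(\eta+2)w_n)<\infty$. □

**Proof of Theorem 2.** Theorem 1, applied to the constant function $1$, gives

$$\sup_{\mathbf x\in S^k}|u_n(1,\mathbf x)-\mathbb Eu_n(1,\mathbf x)|=O_{a.co}\big(\sqrt{s\log n/n}\big).\tag{9}$$

This rate tends to zero. By (A.3), there is thus a $c>0$ such that $\inf_{S^k}u_n(1,\cdot)\ge c$ outside events with summable probabilities. Outside these events,

$$\widehat r_n(\mathbf x)-\bar r_n(\mathbf x)=\frac{[u_n(\varphi,\mathbf x)-\mathbb Eu_n(\varphi,\mathbf x)]-\bar r_n(\mathbf x)[u_n(1,\mathbf x)-\mathbb Eu_n(1,\mathbf x)]}{u_n(1,\mathbf x)}.$$

Condition (M$_q$) gives $|\bar r_n|\le C$ on $S^k$, so the result follows from Theorem 1 and (9). □

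**Proof of Theorem 3.** Conditioning on $\mathbf X$ and using (L), we obtain

$$|\bar r_n(\mathbf x)-r(\mathbf x)|\le C_3\,\frac{\mathbb E[d(\mathbf x,\mathbf X)\delta_m(\mathbf x,\mathbf X)]}{\mathbb E\delta_m(\mathbf x,\mathbf X)}.$$

The fraction is at most $D_m$. For the second claim, fix $\gamma>0$ and split the numerator according to whether $\mathbf X\in\mathbb B(\mathbf x,\gamma)$. By (C.4) and (A.3), the fraction is at most $\gamma+o(1)$ uniformly on $S^k$. □

**Proof of Corollaries 1 and 2.** By (5), the first term of $w_n$ is at most $v_n$, and $v_n\to0$. Condition (3) says exactly that the second term is $O(v_n)$. It holds for $q=\infty$, since $ms\le n^2$. Both corollaries now follow from Theorems 1–3. □

**Proof of Proposition 1.** Fix a unit vector of $\mathcal X$ and identify the line it spans with $\mathbb R$. Let $\mu$ be Lebesgue measure on this line, and let $X$ be uniform on $S=[0,1]$. Let $Y$ be real, symmetric and independent of $X$, with $\mathbb E|Y|^q<\infty$, and take $\varphi(\mathbf y)=y_1$. Then $r=\bar r_n=0$.

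Given a nondecreasing sequence $\rho_m\to\infty$ with $\rho_m^k\le s_m$, put $\sigma_m=s_m/\rho_m^{k-1}$ and

$$\Lambda_\sigma(x,t)=\sigma(1-\sigma\|x-t\|)_+,\qquad \delta_m(\mathbf x,\mathbf t)=\Lambda_{\sigma_m}(x_1,t_1)\prod_{j=2}^k\Lambda_{\rho_m}(x_j,t_j).$$

For $\mathbf x\in S^k$, each factor has $\mu$-integral one and a shrinking support. Thus (C.1)–(C.4) hold, with $\beta_1=1$ and $\beta_2=2$. Also,

$$\tfrac12\le\int_0^1\Lambda_\sigma(x,t)\,dx\le1\qquad(t\in S,\ \sigma\ge2),\tag{10}$$

which gives (A.2) and (A.3) by the symmetry of $\Lambda_\sigma$. Conditions (4), (M$_q$) and (L) are immediate. Condition (C.5) of [15] asks for a cover by $n^\zeta$ balls whose radius satisfies $\epsilon^{\beta_1}s^{\beta_2}<v_n$. It holds with $\zeta=3$ and $\epsilon=n^{-3}$.

Write $u_n(\varphi,\mathbf x)=\sum_ic_i(\mathbf x)Y_i$, where the coefficients depend only on $X_1,\dots,X_n$. Setting $x_1=X_i$ and averaging over $(x_2,\dots,x_k)\in S^{k-1}$, we see from (10) and $m\le n$ that

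$$\max_{\mathbf x\in S^k}c_i(\mathbf x)\ge\frac{\sigma_m}{2^{k-1}n}\ge\frac{s}{(2\rho_n)^{k-1}n}.$$

Condition on all the $X_j$ and $|Y_j|$. Choose $i$ maximizing $|Y_i|$, and then $\mathbf x$ maximizing $c_i$. Whatever the other signs are, at least one of the two signs of $Y_i$ gives $|u_n(\varphi,\mathbf x)|\ge c_i(\mathbf x)|Y_i|$. With $B_n=(2\rho_n)^{k-1}b_n$, it follows that for every $\eta>0$,

$$\mathbb P(\Delta_n>\eta a_n)\ge\tfrac12\,\mathbb P\Big(\max_{i\le n}|Y_i|>\eta B_n\Big)\ge\tfrac14\min\{1,\ n\,\mathbb P(|Y|>\eta B_n)\}.\tag{11}$$

By (9) and (10), $0<u_n(1,\cdot)\le2$ on $S^k$ outside events with summable probabilities, and then $\sup_{S^k}|\widehat r_n-\bar r_n|\ge\Delta_n/2$. It therefore suffices to make the right side of (11) nonsummable for every $\eta$.

(a) Let $\rho_m$ grow so slowly that $\liminf B_nn^{-2/q}=0$. Choose increasing integers $n_j\ge2^j$ with $(jB_{n_j})^q\le2^{-j}n_j^2$. Give the law of $|Y|$ mass $n_j^{-2}$ at $jB_{n_j}$ for each $j\ge1$, and put the remaining mass at $0$. Then $\mathbb E|Y|^q\le1$.

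For large $j$ and $n_j/2<n\le n_j$, monotonicity gives $\eta B_n<jB_{n_j}$, and hence $n\,\mathbb P(|Y|>\eta B_n)\ge1/(2n_j)$. Each such range of $n$ contributes at least $1/16$ to the sum of the right side of (11), so that sum diverges.

(b) Take $m=n$, so that (C.6) of [15] holds, and $a_n=v_n$. For $k=1$, let $s=n^{1-1/q}$ and $\mathbb P(|Y|>t)=t^{-q-1}$ for $t\ge1$. Then $B_n=n^{1/(2q)}\sqrt{\log n}$, and the right side of (11) equals $1/4$ for large $n$. Here the rate fails even in probability.

For general $k$ and $q=5/2$, let $s=\log n$, $\rho_n=\sigma_n=s^{1/k}$, and $\mathbb P(|Y|>t)=t^{-3}$ for $t\ge1$. Then $B_n\le2^k\sqrt n\log n$. The right side of (11) is at least a positive multiple of $n^{-1/2}(\log n)^{-3}$, which is not summable. □

**Proof of Proposition 2.** Start from the preceding model with $k=1$, $m=n$, $s=\sqrt n$, and $Y$ a random sign. Make one of the four changes below, keeping the sign of $Y$ symmetric and independent of $X$. For $\xi=Y\Lambda_s(0,X)$, direct integration gives the following orders of magnitude.

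| Change | Requirement violated | $\mathbb E\xi^2$ | $\mathbb E\lvert\xi\rvert^3$ |
|---|---|---|---|
| $m=n^2$ and $s_m=m^{1/4}$ | $m\le n$ | $s$ | $s^2$ |
| $X$ has density proportional to $t^{-1/2}$ on $S$ | (A.2) | $s^{3/2}$ | $s^{5/2}$ |
| $X$ has density proportional to $t^{1/2}$ on $S$ | (A.3) | $s^{1/2}$ | $s^{3/2}$ |
| $X$ is uniform on $[-1,1]$, and $\lvert Y\rvert=\lvert X\rvert^{-1/4}$ when $X<0$ | moment bound outside $S$ | $s^{3/2}$ | $s^{11/4}$ |

In each case $\mathbb E|\xi|^3=o(\sqrt n\,(\mathbb E\xi^2)^{3/2})$. By Lyapunov's central limit theorem, $u_n(\varphi,0)/\sqrt{\mathbb E\xi^2/n}$ is asymptotically standard normal. In the first, second and fourth cases, $\sqrt{\mathbb E\xi^2/n}\,/v_n\to\infty$, so $\Delta_n$ is not $O(v_n)$ even in probability.

In the third case, $\mathbb Eu_n(1,0)$ is of order $s^{-1/2}$, and $u_n(1,0)/\mathbb Eu_n(1,0)\to1$ in probability by Chebyshev's inequality. Hence $\widehat r_n(0)-\bar r_n(0)$ is asymptotically normal on a scale of order $s^{3/4}n^{-1/2}$, and $s^{3/4}n^{-1/2}/v_n\to\infty$. □

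## Appendix A

**Lemma A1** (Hoeffding [9], Section 5)**.** *For any kernel $h$, any $n\ge k$ and $N=\lfloor n/k\rfloor$,*

$$\mathbb E\exp(N\,U_nh)\le(\mathbb Ee^h)^N.$$

**Proof.** For a permutation $\pi$ of $\{1,\dots,n\}$, let

$$W_\pi=\sum_{j=0}^{N-1}h(Z_{\pi(jk+1)},\dots,Z_{\pi(jk+k)}).$$

The $N$ summands are independent, so $\mathbb Ee^{W_\pi}=(\mathbb Ee^h)^N$. As $\pi$ ranges over all permutations, each of the $N$ index tuples takes every value in $I(k,n)$ equally often. Thus $N\,U_nh$ is the average of the $W_\pi$, and Jensen's inequality gives the claim. □

## References

1. Nadaraya, E.A. On estimating regression. *Theory Probab. Appl.* **1964**, *9*, 141–142.
2. Watson, G.S. Smooth regression analysis. *Sankhyā Ser. A* **1964**, *26*, 359–372.
3. Hoeffding, W. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **1948**, *19*, 293–325.
4. Stute, W. Conditional *U*-statistics. *Ann. Probab.* **1991**, *19*, 812–825.
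5. Sen, A. Uniform strong consistency rates for conditional *U*-statistics. *Sankhyā Ser. A* **1994**, *56*, 179–194.
6. Dony, J.; Mason, D.M. Uniform in bandwidth consistency of conditional *U*-statistics. *Bernoulli* **2008**, *14*, 1108–1133.
7. Derumigny, A.; Fermanian, J.-D. On kernel-based estimation of conditional Kendall's tau: Finite-distance bounds and asymptotic behavior. *arXiv* **2018**, arXiv:1810.06234.
8. Derumigny, A. Estimation of a regular conditional functional by conditional U-statistics regression. *arXiv* **2019**, arXiv:1903.10914.
9. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **1963**, *58*, 13–30.
10. Chen, X. Gaussian and bootstrap approximations for high-dimensional U-statistics and their applications. *arXiv* **2016**, arXiv:1610.00032.
11. Ferraty, F.; Vieu, P. *Nonparametric Functional Data Analysis: Theory and Practice*; Springer: New York, NY, USA, 2006.
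12. Walter, G.; Blum, J. Probability density estimation using delta sequences. *Ann. Statist.* **1979**, *7*, 328–340.
13. Prakasa Rao, B.L.S. Nonparametric density estimation for functional data by delta sequences. *Braz. J. Probab. Stat.* **2010**, *24*, 468–478.
14. Ouassou, I.; Rachdi, M. Regression operator estimation by delta-sequences method for functional data and its applications. *AStA Adv. Stat. Anal.* **2012**, *96*, 451–465.
15. Bouzebda, S.; Nezzal, A.; Zari, T. Uniform consistency for functional conditional *U*-statistics using delta-sequences. *Mathematics* **2023**, *11*, 161.
16. Arcones, M.A. A Bernstein-type inequality for U-statistics and U-processes. *Statist. Probab. Lett.* **1995**, *22*, 239–247.
17. van der Vaart, A.W.; Wellner, J.A. *Weak Convergence and Empirical Processes*; Springer: New York, NY, USA, 1996.
18. Catoni, O. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* **2012**, *48*, 1148–1185.
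19. Minsker, S.; Wei, X. Robust modifications of U-statistics and applications to covariance estimation problems. *arXiv* **2018**, arXiv:1801.05565.
20. Fuk, D.Kh.; Nagaev, S.V. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **1971**, *16*, 643–660.
21. Hsu, P.L.; Robbins, H. Complete convergence and the law of large numbers. *Proc. Natl. Acad. Sci. USA* **1947**, *33*, 25–31.
22. Erdős, P. On a theorem of Hsu and Robbins. *Ann. Math. Statist.* **1949**, *20*, 286–291.
23. Baum, L.E.; Katz, M. Convergence rates in the law of large numbers. *Trans. Amer. Math. Soc.* **1965**, *120*, 108–123.
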